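# Exact Stability Region of BackPressure with Mildly Miscalibrated, Phase-Level Supply Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability region of a signal controller is the set of demands that it can serve without growing queues. For BackPressure (BP) with predicted imminent saturation flow rates (I-SFR), standard theory gives this region when the prediction is calibrated, and only bounds when it is not. This paper determines the region, up to its frontier, for miscalibrated predictions. The setting is a point-queue network with arbitrary turning ratios, bounded i.i.d. arrivals and supplies, non-overlapping phases, and one predicted score per phase.

For two-phase signals, the region is a product of local regions bounded by ROC-type curves of the predictor. This holds whenever the relative calibration error is below $\sin\vartheta$, where $\vartheta>0$ is an angle computed from the turning ratios. The region can be non-convex, and it can shrink when the predictor's hit rate improves. The threshold is sharp for every routing pattern if exactly predicted cross traffic may be added. It equals $\sin(\pi/2L)$ for a route through $L$ signals. For signals with more phases, whose score ratios are bounded and have no atoms, a corresponding formula holds under a smaller explicit error bound.

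**Keywords:** stability region; traffic network control; imminent saturation flow rate; BackPressure; calibration

## 1. Introduction

The number of vehicles that a green interval can discharge changes with pedestrians, cyclists and other interference. A real-time controller that anticipates these changes can serve each movement when its green time is most productive. Lin and Li (2023) formalized this idea. They showed that knowledge of the I-SFR enlarges a network's stability region, and they proposed putting predicted I-SFRs into the BP rule.

Their stability proof needs the prediction error to have mean zero given that the movement receives green. A calibrated predictor has this property. A merely unbiased one need not, because BP favors the movements whose supply has been overestimated. A deployed predictor will rarely be exactly calibrated. Which demands does BP then stabilize?

At a single intersection there is a natural guess: hold the queue weights fixed, compute the flow that BP really delivers, and let the weights vary. This guess is not obviously right in a network. The resulting set can be non-convex, so moving queues might let BP do better. Errors at neighboring signals might also reinforce each other and make BP do worse. The usual quadratic Lyapunov function does not settle the matter, since BP no longer minimizes its true drift.

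We answer the question for non-overlapping phases with one predicted score per phase. The paper makes two contributions.

- **The exact region.** Below an explicit bound on the calibration error, the guess is right in every such network (Theorem 1). Demands below the frontier are stable. Demands outside the region give linear growth from suitable initial states. Signals with three or more phases need an additional regularity assumption.
- **A sharp threshold.** For two-phase signals, the bound is $\sin\vartheta$, and it cannot be raised for any routing pattern (Theorem 2). On a corridor with two parallel through routes and nine signals, the formula holds for all errors below $\sin10^\circ\approx17.4\%$ and can fail for any larger error.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 defines the region and the angle. Section 5 presents the stability results, and Section 6 concludes.

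## 2. Related Literature

### 2.1 Stability region

Tassiulas and Ephremides (1992) proved that BP attains the largest possible stability region when service rates are known. Wongpiromsarn et al. (2012) and Varaiya (2013) brought the policy to traffic signals. Al Asif et al. (2026) review later developments.

### 2.2 Uncertainty in SFR

In wireless networks, Pantelidou et al. (2009) and Ouyang et al. (2010) characterize the best region attainable from a noisy channel estimate. Their schedulers use, or learn, the joint law of the channel and its estimate. Lin and Li (2023) study a predictor that succeeds with a given probability. Long et al. (2026) report experiments in which better traffic forecasts fail to improve signal control.

For a controller that uses a miscalibrated prediction without correction, the general guarantee known to us comes from approximate scheduling (Lin and Shroff, 2006; Neely, 2010). A relative error $\delta$ preserves at least the fraction $(1-\delta)/(1+\delta)$ of the optimal region. That argument does not locate the controller's actual frontier.

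### 2.3 BP with modified weights

Cone schedules allow more general linear weights, given by a symmetric matrix (Ross et al., 2011). Bramson et al. (2021) show that MaxWeight can be unstable in multi-hop networks, while a load-weighted version is stable.

Our Lyapunov function is a gap between the maximal pressure and a reference pressure. Such functions appear in the work of Bramson et al. and in best-response dynamics (Hofbauer and Sandholm, 2009). Here we measure the gap in *predicted* service and compare it with the *true* motion of the queues. We also use the fluid method (Rybko and Stolyar, 1992; Dai, 1995; Meyn, 1995) and an instability function in the spirit of Chetaev's theorem.

## 3. Problem description

### 3.1 Notation

The finite set $\mathcal M$ of movements is partitioned among *signals*. The movements of each signal are partitioned into two or more *phases* $P_i$, of which one is selected in each interval.

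Let $R_{jm}\ge0$ be the mean fraction of the vehicles leaving $m$ that join $j$. The matrix $R$ has column sums at most one and spectral radius below one. Put
$$B=I-R,\qquad A=B^{\mathsf T}B .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its operator norm, and $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. The positive constants $\gamma$ and $C$ may change from line to line.

### 3.2 Demand and queueing dynamics

Let $s_m(t)$ be the I-SFR of $m$, and let $\phi_m(t)\in\{0,1\}$ indicate green. The queue vector $X(t)\in\mathbb R_+^{\mathcal M}$ follows
$$X(t+1)=X(t)+a(t)-(I-R(t))q(t),\qquad q_m(t)=\min\{X_m(t),s_m(t)\phi_m(t)\}. \tag{1}$$
The arrivals and turning ratios $(a(t),R(t))$ are i.i.d. with mean $(a,R)$. The supplies and their predictions $(s(t),\hat s(t))$ form an independent i.i.d. sequence. All entries are nonnegative and bounded. The demand vector is $\lambda=B^{-1}a$.

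**Definition 1 (Stability).** The network is *stable* if, from every initial state, $X(t)/t\to0$ almost surely and $\limsup_{T}T^{-1}\sum_{t<T}\mathbb E|X(t)|<\infty$.

### 3.3 Prediction and control

**Assumption 1 (Phase-level prediction).** Each phase has a random score $\xi_i\ge0$, and $\hat s_m=b_m\xi_i$ for $m\in P_i$, with constants $b_m>0$.

This is no restriction when every phase has one movement. The true supplies within a phase need not be proportional.

**Assumption 2 (Signals with three or more phases).** At such a signal the scores are positive, and the ratios $\xi_i/\xi_j$, $i\ne j$, have no atoms. The signal has at most $K$ movements, and $\hat s_m\le\Lambda\hat s_{m'}$ almost surely for any two of them.

Two-phase signals need no such assumption. Their scores may be discrete, constant or zero.

**Definition 2 (Calibration error).** Let $\xi$ be the score vector at the signal of $m$. The *calibration error* $\delta_m$ is the least number such that
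$$\big|\mathbb E[s_m\mid\xi]-\hat s_m\big|\le\delta_m\hat s_m\quad\text{almost surely}.$$

Individual predictions can be very inaccurate even when $\delta_m=0$. Always predicting the mean SFR is an example.

BP computes the weights
$$w=B^{\mathsf T}X,\qquad p_i(w)=\sum_{m\in P_i}b_mw_m^+ .$$
Thus $w_m$ is the queue at $m$ minus the downstream queues weighted by their mean turning ratios. Each signal selects the first phase that maximizes $p_i(w)\xi_i$. It gives green to the movements of that phase with $w_m>0$. This maximizes $\sum_mw_m\hat s_m\phi_m$ over the phases and their subsets.

## 4. Changes in stability region

### 4.1 $\mathcal S$: the region of priority rules

A *priority rule* assigns each interval to a phase using the scores alone. Let $E_i$ be the event that phase $i$ is selected.

- **Two phases.** Put $\rho=\xi_2/(\xi_1+\xi_2)$, with $0/0=0$. Let $U$ be the quantile rank of $\rho$, with ties broken independently and uniformly, so that $U$ is uniform on $[0,1]$. A rule is a number $\tau\in[0,1]$, with $E_1=\{U\le\tau\}$ and $E_2=\{U>\tau\}$.
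- **More phases.** A rule is a probability vector $p$, and $E_i$ is the event that $i$ maximizes $p_i\xi_i$. Ties have probability zero.

Let $\Pi$ be the compact convex set of choices $\pi$ of one rule per signal. The true and predicted capacities of $m\in P_i$ are
$$c_m(\pi)=\mathbb E[s_m;E_i],\qquad \hat c_m(\pi)=\mathbb E[\hat s_m;E_i].$$
Both are continuous in $\pi$.

**Definition 3 (Priority region).**
$$\mathcal S=\{\lambda\ge0:\lambda\le c(\pi)\text{ for some }\pi\in\Pi\}.$$
The set $\mathcal S^-$ is defined in the same way, with $\lambda_m<c_m(\pi)$ for every $m$.

Thus $\mathcal S^-$ is $\mathcal S$ without its upper frontier. Both sets are products over the signals.

**Proposition 1.** *Consider a two-phase signal.*

*(a) Put $U_m=U$ on $P_1$ and $U_m=1-U$ on $P_2$. Let $\tau_m=\inf\{\tau\in[0,1]:\mathbb E[s_m;U_m\le\tau]\ge\lambda_m\}$, with $\inf\emptyset=\infty$. The signal's factor of $\mathcal S$ is given by*
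$$\max_{m\in P_1}\tau_m+\max_{m\in P_2}\tau_m\le1. \tag{2}$$

*(b) If each phase has one movement, this factor has area*
$$\mathbb E\big[s_1s_2'\big(\mathbf 1\{\rho<\rho'\}+\tfrac12\mathbf 1\{\rho=\rho'\}\big)\big],$$
*where primes denote an independent copy.*

**Proof.** The rule $\tau$ meets the demand exactly when $\max_{P_1}\tau_m\le\tau\le1-\max_{P_2}\tau_m$. This proves (a). The area in (b) is $\int c_2\,dc_1=\mathbb E[s_1s_2';U<U']$. Averaging over the tie-breaking gives the formula. ∎

For constant scores, $\tau_m=\lambda_m/\mathbb Es_m$, and (2) is the classical condition on critical flow ratios. In (b), the frontier is a rescaled receiver operating characteristic (ROC) curve. The area is $\mathbb Es_1\,\mathbb Es_2$ times the supply-weighted area under that curve. The predictor enters only through the order in which it ranks the intervals.

### 4.2 The routing angle

A *stream* is a connected component of the graph that joins $m$ and $j$ whenever $R_{jm}>0$. Different streams exchange no vehicles, although they may share signals.

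**Definition 4 (Routing angle).** The angle $\vartheta(\mathcal C)\in(0,\pi/2]$ of a stream $\mathcal C$ is given by
$$\cos\vartheta(\mathcal C)=\max\frac{|\langle Bv,Bv'\rangle|}{|Bv|\,|Bv'|}.$$
The maximum is over nonzero $v,v'\in\mathbb R^{\mathcal C}$ with disjoint supports. A stream of one movement has angle $\pi/2$. We also put $\delta(\mathcal C)=\max_{m\in\mathcal C}\delta_m$.

A small angle means that changing the service of some movements can almost undo the effect of changing the service of others.

**Lemma 1.** *Consider a stream with angle $\vartheta$.*

*(a) For every vector $z$ and every diagonal matrix $\mathcal E$ with entries in $[-\delta,\delta]$,*
$$\langle Bz,B(I+\mathcal E)z\rangle\ge\Big(1-\frac{\delta}{\sin\vartheta}\Big)|Bz|^2 .$$
*Equality holds for some such $\mathcal E$ and some $z\neq0$.*

*(b) A route of $L$ movements, each sending all its vehicles to the next and the last sending them out of the network, has $\vartheta=\pi/(2L)$.*

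The proof is in Appendix A.1.

## 5. Network control and stability

### 5.1 BP control with miscalibrated I-SFR

Let $\delta_*$ be the largest calibration error at signals with three or more phases. Our condition is
$$\max_{\mathcal C}\frac{\delta(\mathcal C)}{\sin\vartheta(\mathcal C)}+2K\Lambda\,\delta_*\,\|B\|\,\|B^{-1}\|<1 . \tag{3}$$
If all signals have two phases, the second term is absent. The condition then says that $\delta(\mathcal C)<\sin\vartheta(\mathcal C)$ for each stream. In either case it does not involve the demand.

**Theorem 1 (Exact stability region).** *Suppose that Assumptions 1 and 2 and condition (3) hold.*

*(a) If $\lambda\in\mathcal S^-$, the network is stable under BP.*

*(b) If $\lambda\notin\mathcal S$, it is not stable. More precisely, there are a nonzero $x^\circ\ge0$ and constants $\eta,C>0$ such that, whenever $r\ge1$ and $|X(0)-rx^\circ|\le\eta r$,*
$$\mathbb P\big(\liminf_{t\to\infty}|X(t)|/t>0\big)\ge1-C/r .$$

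Under these conditions, stability can be tested one signal at a time, even in networks with merges and cycles.

**Example 1.** Take the intersection in Example 1 of Lin and Li (2023). Two conflicting movements have independent supplies in $\{1,2\}$, with $\mathbb P(s_1=2)=0.7$ and $\mathbb P(s_2=2)=0.5$. Here $\sin\vartheta=1$. With probability $1/2$ the predictor returns the true vector, and otherwise it guesses. We compare two unbiased guesses.

1. *It guesses the mean.* The prediction is calibrated, and each entry is exactly right half of the time. Giving green to movement 1 only when $\hat s=(2,1)$ yields the capacities $(0.35,1.325)$.
2. *It draws an independent sample from the supply distribution.* The exact hit rates rise to $79\%$ and $75\%$. Now $\mathbb E[s\mid\hat s]=(\hat s+\mathbb Es)/2$, so $\delta_m\le0.35$. The frontier of $\mathcal S$ has vertices $(0,1.5)$, $(0.6475,1.0625)$, $(1.4975,0.2625)$ and $(1.7,0)$.

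By Theorem 1, the demand $(0.34,1.30)$ is stable with the first predictor and unstable with the second. It lies inside Lin and Li's region $\mathcal D_{1/2}$. Their hypothesis of unbiasedness *given green* therefore cannot be replaced by ordinary unbiasedness.

**Example 2.** At the same intersection, let $\hat s$ be $(1.1,0.9)$ or $(0.9,1.1)$ with equal probability, and let $s$ be the other vector. Then $\delta_m=2/9$. The region contains $(1,0)$ and $(0,1)$ but not $(0.46,0.46)$. BP does not attain its convex hull by time sharing.

### 5.2 Proof of the exact region

For a weight vector $w$, let $\Pi(w)\subseteq\Pi$ contain the rules that agree with $w$, in the following sense.

- At a signal with $p(w)=0$, every rule is allowed.
- At any other two-phase signal, we allow $\tau\in[\mathbb P(\rho<\bar p),\mathbb P(\rho\le\bar p)]$, where $\bar p=p_1(w)/(p_1(w)+p_2(w))$.
- At the remaining signals, the only allowed rule is $p(w)$, normalized.

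The map $w\mapsto\Pi(w)$ has a closed graph and nonempty convex values. Define
$$\mathcal K(w)=\big\{\mu\in[0,s_{\max}]^{\mathcal M}:\ \text{for some }\pi\in\Pi(w),\ \ \mu_m=c_m(\pi)\mathbf 1\{w_m>0\}\text{ whenever }w_m\ne0\big\},$$
where $s_{\max}$ bounds the supplies. This set is compact. It is also convex, since $c$ is affine on each interval in the second case above.

A *fluid solution* is a Lipschitz path $x(t)\ge0$ such that, almost everywhere,
$$\dot x=B(\lambda-\mu),\qquad \mu\in\mathcal K(w),\qquad w=B^{\mathsf T}x .$$

**Lemma 2.** *Given $T,\eta,C_0>0$, there is $C$ with the following property. If $r\ge1$ and $|X(0)|\le C_0r$, then with probability at least $1-C/r$ the path $X(\lfloor rt\rfloor)/r$ stays within $\eta$ of some fluid solution on $[0,T]$.*

The proof is in Appendix A.2.

We compare BP with a priority rule in which each movement uses only a fraction $f_m\in[0,1]$ of its phase's green. At a two-phase signal it keeps its best-ranked intervals:
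$$\phi_m(\pi,f)=\mathbf 1\{U\le f_m\tau\}\ \text{ on }P_1,\qquad \phi_m(\pi,f)=\mathbf 1\{1-U\le f_m(1-\tau)\}\ \text{ on }P_2 .$$
At other signals, put $\phi_m(\pi,f)=f_m\mathbf 1_{E_i}$ for $m\in P_i$. The true and predicted services
$$\mu_m(\pi,f)=\mathbb E[s_m\phi_m(\pi,f)],\qquad \nu_m(\pi,f)=\mathbb E[\hat s_m\phi_m(\pi,f)]$$
are continuous in $(\pi,f)$.

Let $\mathcal F(w)$ be the set of $f$ with $f_m=1$ where $w_m>0$ and $f_m=0$ where $w_m<0$. The predicted maximal pressure
$$h(w)=\sum_{\text{signals}}\mathbb E\max_i p_i(w)\xi_i$$
is convex and positively homogeneous. For all $\pi$, $f$ and $w$,
$$\langle\nu(\pi,f),w\rangle\le\langle\hat c(\pi),w^+\rangle\le h(w), \tag{4}$$
with equality throughout if $\pi\in\Pi(w)$ and $f\in\mathcal F(w)$.

Fix a *reference* $(\pi^\circ,f^\circ)$, and write $\phi^\circ,\mu^\circ,\nu^\circ$ for its green variables and services. Our Lyapunov function is
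$$V(w)=h(w)-\langle\nu^\circ,w\rangle\ \ge0 .$$

**Lemma 3.** *Assume the hypotheses of Theorem 1. For every $w$ and every $\mu\in\mathcal K(w)$, there are a subgradient $g$ of $V$ at $w$ and a vector $z$ such that $z_m=g_m$ whenever $w_m\ne0$, and*
$$\langle z,A(\mu-\mu^\circ)\rangle\ge\gamma|z|^2,\qquad|\mu-\mu^\circ|\le C|z| .$$
*The constants do not depend on $w$ or $\mu$.*

The proof has three steps. We separate the effect of miscalibration, bound the green time that a movement both gains and loses, and apply Lemma 1.

**Proof.** *Step 1.* Take $\pi$ from the definition of $\mathcal K(w)$. Put $\phi_m=\mathbf 1\{w_m>0\}\mathbf 1_{E_i}$ for $m\in P_i$. By (4),
$$g_m=\mathbb E[\hat s_m(\phi_m-\phi^\circ_m)]$$
defines a subgradient of $V$ at $w$. Set $z_m=g_m$ if $w_m\neq0$, and $z_m=\mu_m-\mu_m^\circ$ if $w_m=0$.

The vector $e=\mu-\mu^\circ-z$ vanishes where $w_m=0$. Elsewhere $e_m=\mathbb E[(s_m-\hat s_m)(\phi_m-\phi_m^\circ)]$. The green variables depend only on the scores and on independent tie-breaking, so
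$$|e_m|\le\delta_m\,\mathbb E\big[\hat s_m|\phi_m-\phi_m^\circ|\big]=\delta_m(|z_m|+2k_m). \tag{5}$$
Here $k_m$ is the smaller of the two numbers $\mathbb E[\hat s_m(\phi_m-\phi_m^\circ)^\pm]$. Put $k_m=0$ where $w_m=0$.

*Step 2.* At a two-phase signal, $\phi_m$ and $\phi^\circ_m$ are indicators of nested events. Hence $k_m=0$.

Consider a signal with more phases. Write $p,p^\circ$ for the two rules and $E_i,E_i^\circ$ for their events. Let $m\in P_j$ have $k_m>0$. Then $w_m>0$, $p_j>0$ and $\mathbb P(E_j)>0$. Put
$$\mathcal I=\{i:\ p_i>0,\ p_i^\circ/p_i<p_j^\circ/p_j\}.$$
On $E_i^\circ\cap E_l$ with $l\ne i$, almost surely $p_i^\circ\xi_i>p_l^\circ\xi_l$ and $p_l\xi_l>p_i\xi_i$. If $p_i>0$, this gives $p_l^\circ/p_l<p_i^\circ/p_i$.

Up to null sets, $\bigcup_{l\in\mathcal I}E_l$ therefore contains the disjoint events $E_i^\circ$ for $i\in\mathcal I$, and $E_j^\circ\setminus E_j$. Integrating $\max_lp_l\xi_l$ over this union gives
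$$p_j\,\mathbb E[\xi_j;E_j^\circ\setminus E_j]\le\sum_{i\in\mathcal I}p_i\big(\mathbb E[\xi_i;E_i]-\mathbb E[\xi_i;E_i^\circ]\big).$$

For each $i\in\mathcal I$, choose $m(i)\in P_i$ with $w_{m(i)}>0$. The difference in parentheses is at most $z_{m(i)}/b_{m(i)}$, because $f^\circ\le1$. On $E_j$ we have $p_i/p_j\le\xi_j/\xi_i$, so Assumption 2 gives $b_mp_i/(b_{m(i)}p_j)\le\Lambda$. Consequently,
$$k_m\le b_m\mathbb E[\xi_j;E_j^\circ\setminus E_j]\le\Lambda\sum_{i\in\mathcal I}|z_{m(i)}| .$$
Applying Cauchy–Schwarz at each signal yields $|k|\le K\Lambda|z|$.

*Step 3.* By (5), we can write $e=\mathcal Ez+e'$, where $\mathcal E$ is diagonal, $|\mathcal E_{mm}|\le\delta_m$ and $|e'|\le2K\Lambda\delta_*|z|$. This proves the second inequality of the lemma. Applying Lemma 1 to each stream gives
$$\langle Bz,B(z+e)\rangle\ge\Big(1-\max_{\mathcal C}\frac{\delta(\mathcal C)}{\sin\vartheta(\mathcal C)}-2K\Lambda\delta_*\|B\|\|B^{-1}\|\Big)|Bz|^2 .$$
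The first inequality now follows from (3). ∎

Along a fluid solution, both $w$ and $V(w)$ are differentiable at almost every time, and $\dot w_m=0$ at almost every time when $w_m=0$. Fix such a time and take $g,z$ from Lemma 3. The function $t'\mapsto V(w(t'))-\langle g,w(t')\rangle$ has a minimum there. Hence
$$\frac{d}{dt}V(w)=\langle g,\dot w\rangle=\langle z,\dot w\rangle\le\langle z,A(\lambda-\mu^\circ)\rangle-\gamma|z|^2 . \tag{6}$$
Both parts of the theorem follow from (6), with different references.

**Proof of Theorem 1(a).** Choose $\pi^\circ$ with $\lambda<c(\pi^\circ)$. By continuity, choose $f^\circ$ with $\mu^\circ=\lambda$. Then
$$0<c_m(\pi^\circ)-\lambda_m\le(1+\delta_m)\big(\hat c_m(\pi^\circ)-\nu_m^\circ\big),$$
so (4) gives $V(w)\ge\gamma|w^+|$. The matrix $(B^{\mathsf T})^{-1}$ is nonnegative, so $0\le x\le(B^{\mathsf T})^{-1}w^+$. Thus $V(w)\ge\gamma|x|$.

Homogeneity gives $V(w)=\langle g,w\rangle=\langle z,w\rangle$. Therefore $|z|\ge\gamma$ whenever $x\neq0$. By (6), $V$ decreases at a rate bounded away from zero until $x=0$. So there is $T\ge1$ such that every fluid solution with $|x(0)|\le2$ has $x(T)=0$.

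Define $t_0=0$, $r_k=\max\{|X(t_k)|,1\}$ and $t_{k+1}=t_k+\lfloor Tr_k\rfloor$. The increments of $X$ are bounded, so $|X(t)|\le Cr_k$ on $[t_k,t_{k+1}]$. Lemma 2 with $\eta=1/2$ gives
$$\mathbb E[r_{k+1}^2\mid X(t_k)]\le r_k^2/4+Cr_k\le r_k^2/2+C .$$
Hence $\sup_k\mathbb Er_k^2<\infty$.

The sum of $|X(t)|$ over the $k$th block is at most $Cr_k^2$, and $t_k\ge k$. This bounds the time average of $\mathbb E|X(t)|$. The Borel–Cantelli lemma also gives $r_k/k\to0$, and therefore $X(t)/t\to0$. ∎

**Proof of Theorem 1(b).** We first find a direction of growth. Apply Kakutani's fixed point theorem on $\Pi\times[0,1]^{\mathcal M}$ to
$$(\pi,f)\mapsto\Pi(w)\times\mathcal F(w),\qquad w=A(\lambda-\mu(\pi,f)).$$
Take a fixed point as the reference, and put
$$x^\circ=B(\lambda-\mu^\circ),\qquad w^\circ=B^{\mathsf T}x^\circ .$$
Since $\mu^\circ\in\mathcal S$ and $\lambda\notin\mathcal S$, we have $x^\circ\ne0$. By (4), $V(w^\circ)=0$.

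If $w_m^\circ<0$, then $\mu_m^\circ=0$ and $x_m^\circ=a_m+(R\mu^\circ)_m\ge0$. Otherwise $x_m^\circ\ge(R^{\mathsf T}x^\circ)_m$. The negative part of $x^\circ$ thus satisfies $(x^\circ)^-\le R^{\mathsf T}(x^\circ)^-$. Since $R$ has spectral radius below one, $x^\circ\ge0$.

Consider a fluid solution with $|x(0)-x^\circ|\le2\eta$, so that $V(w(0))\le C\eta$. Suppose that $w(t)$ has no zero entry on the support of $w^\circ$. Then
$$\langle z,A(\lambda-\mu^\circ)\rangle=\langle z,w^\circ\rangle=\langle g,w^\circ\rangle\le V(w^\circ)=0 .$$
As long as this supposition holds, (6) and Lemma 3 give $\int_0^t|\mu-\mu^\circ|^2\le C\eta$. By Cauchy–Schwarz,
$$|x(t)-(1+t)x^\circ|\le2\eta+C\sqrt{\eta t}, \tag{7}$$
with $C$ independent of $\eta$. Thus $w(t)/(1+t)$ stays within $O(\sqrt\eta)$ of $w^\circ$. For small $\eta$, continuity shows that the supposition never fails.

Fix $\eta$ so small that also $3\eta+C\sqrt{\eta t}\le(1+t)|x^\circ|/2$ for all $t\ge0$. Choose $T\ge1$ with $3\eta+C\sqrt{\eta T}\le\eta(1+T)$.

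Now let $|X(0)-rx^\circ|\le\eta r$. By Lemma 2 and (7), with probability at least $1-C/r$ we have $|X(t)|\ge r|x^\circ|/2$ up to time $\lfloor rT\rfloor$. On the same event, the state at that time satisfies the starting condition with $(1+T)r$ in place of $r$.

Iterate this step. The failure probabilities sum to at most $2C/r$. If no step fails, $|X(t)|$ grows linearly. ∎

### 5.3 Sharpness of the error threshold

For two-phase signals, condition (3) cannot be relaxed.

**Theorem 2.** *In each case below, there are a supply law and a demand $\lambda\in\mathcal S^-$ such that, under BP, $\liminf_t|X(t)|/t>0$ almost surely from every initial state. The prediction satisfies Assumption 1.*

*(a) Take any stream and any $\delta$ with $\sin\vartheta<\delta<1$. The stream can be placed in a network in which every signal controls two conflicting movements. The calibration error is at most $\delta$ on this stream, and all other streams are predicted exactly.*

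*(b) Take a corridor of $L\ge2$ signals and any $\delta$ with $\sin(\pi/2L)<\delta<1$. At each signal, one phase serves two parallel routes as in Lemma 1(b), and the other serves a side street. Vehicles may join the routes at every signal. The calibration error is $\delta$ on the routes and zero on the side streets.*

Here a *side street* is a movement with no upstream or downstream movements. The proof is in Appendix A.3.

In these networks, every signal could carry its demand in isolation. Together, the signals reinforce each other's choices: serving the favored phases increases their predicted advantage. The imbalance can be undone only by wasting green time.

## 6. Conclusion and outlook

For phase-level predictions satisfying Assumption 2 and condition (3), the stability region of BP is the priority region $\mathcal S$, up to its frontier. At two-phase signals, this separates the two roles of prediction quality. The predictor's ranking of the intervals determines the region. Its calibration error determines whether the network is guaranteed to attain that region. The hit rate alone determines neither.

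Several questions remain open. We do not treat overlapping phases or separately varying predictions within one phase. The error bound for three or more phases is not claimed to be sharp. Theorem 2 shows that capacity can be lost above the threshold, but it does not measure the largest possible loss.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

(a) The expression is affine in $\mathcal E$, so it suffices to consider entries $\pm\delta$. Split $z=v+v'$ according to these signs, and put $\alpha=|Bv|$ and $\beta=|Bv'|$. Then $\langle Bz,B\mathcal Ez\rangle=\delta(\alpha^2-\beta^2)$, while
$$|Bz|^2\ge\alpha^2+\beta^2-2\alpha\beta\cos\vartheta\ge|\alpha^2-\beta^2|\sin\vartheta .$$
The last step is Cauchy–Schwarz, since $(2\alpha\beta,|\alpha^2-\beta^2|)$ has length $\alpha^2+\beta^2$.

For equality, take an extremal pair in Definition 4 with $\langle Bv,Bv'\rangle\le0$. Scale it so that $\beta^2-\alpha^2=(\alpha^2+\beta^2)\sin\vartheta$. If $\vartheta=\pi/2$, simply take $\mathcal E=-\delta I$.

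(b) Let $L\ge2$ and $\omega=\cos(\pi/2L)$. On the route, $A=H-J$, where $H=\operatorname{diag}(2,\dots,2,1)$ and $J$ is the adjacency matrix of the path. The positive vector $y_m=\sin(m\pi/2L)$ satisfies
$$Jy=\omega Hy . \tag{8}$$
By the Perron–Frobenius theorem, $(1-\omega)H\preceq A\preceq(1+\omega)H$.

Let $v,v'$ have disjoint supports, with $|Bv|=|Bv'|=1$. The vectors $v\pm v'$ have the same $H$-norm. As in Wielandt's inequality, it follows that
$$\frac{1+|\langle Bv,Bv'\rangle|}{1-|\langle Bv,Bv'\rangle|}\le\frac{1+\omega}{1-\omega}.$$
Hence $\cos\vartheta\le\omega$. By (8), the restrictions of $y$ to the odd and the even indices attain equality. ∎

### A.2 Proof of Lemma 2

Let $\bar q(X)$ be the mean discharge in state $X$. By (1),
$$X(t)=X(0)+\sum_{k<t}B\big(\lambda-\bar q(X(k))\big)+M(t),$$
where $M$ is a martingale with bounded increments. For each $\eta'>0$, Doob's inequality gives $\mathbb P(\max_{t\le rT}|M(t)|>\eta'r)\le C/r$.

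It therefore suffices to consider a sequence of sample paths with $r\to\infty$ and $\max_{t\le rT}|M(t)|/r\to0$. We must show that a subsequence of the scaled paths converges uniformly to a fluid solution.

By the Arzelà–Ascoli theorem, a subsequence converges to a Lipschitz path $x\ge0$. Fix a time $t$ at which $x$ is differentiable, and put $w=B^{\mathsf T}x(t)$. Suppose that $r$ is large and $X/r$ is close to $x(t)$.

- If $w_m<0$, movement $m$ is red, so $\bar q_m(X)=0$.
- If $w_m>0$, then $X_m\ge(B^{\mathsf T}X)_m>s_{\max}$. Hence $\bar q_m(X)=c_m(\pi)$, where $\pi\in\Pi(B^{\mathsf T}X)$ is the rule that BP uses at $X$.

Since $\Pi(\cdot)$ has a closed graph, $\bar q(X)$ is arbitrarily close to $\mathcal K(w)$. By convexity, so are its averages over the times in $[rt,r(t+\epsilon)]$, for small $\epsilon$ and large $r$. Let $r\to\infty$ and then $\epsilon\to0$. This gives $\lambda-B^{-1}\dot x(t)\in\mathcal K(w)$. ∎

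### A.3 Proof of Theorem 2

For $y\in\mathbb R^N$, let $\sigma(y)\in\{\pm1\}^N$ be its vector of signs, with $+1$ at zero entries.

**Lemma 4.** *Let $Y$ be a bounded random step whose law depends on the position $y$ only through $\sigma(y)$. Suppose that a symmetric matrix $Q$ satisfies $y^{\mathsf T}Q\,\mathbb EY\ge\gamma|y|$ for all $y$. Suppose also that, at every position, $Y$ equals a fixed vector $j_0$ with probability at least $p_0>0$, and that $j_0^{\mathsf T}Qj_0>0$.*

*Then there is a Lipschitz function $\Psi_*$ whose drift $\Delta\Psi_*(y)=\mathbb E\Psi_*(y+Y)-\Psi_*(y)$ is bounded below by a positive constant.*

**Proof.** Write $Q(y)=y^{\mathsf T}Qy$, and define
$$\Omega=Q(y)^2+\eta^2|y|^4,\qquad\Psi(y)=Q(y)\,\Omega^{-1/4},\qquad\Psi(0)=0 .$$
The function $\Psi$ is homogeneous of degree one and smooth away from zero, so it is Lipschitz. Its derivative along $j=\mathbb EY$ is
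$$\partial_j\Psi=\Omega^{-5/4}\Big[\big(\Omega-\tfrac12Q(y)^2\big)\,2y^{\mathsf T}Qj-\eta^2Q(y)|y|^2\langle y,j\rangle\Big]\ge\tfrac12\Omega^{-1/4}|y|\,(2\gamma-\eta|j|).$$
Here we used $\eta|Q(y)||y|^2\le\Omega/2$. For small $\eta$, the right side is bounded below by a positive constant. The Hessian of $\Psi$ is $O(1/|y|)$. Hence $\Delta\Psi\ge\gamma_1>0$ outside some closed ball $\mathcal B$, and $\Delta\Psi\ge-C_1$ everywhere.

It remains to repair the drift on $\mathcal B$. Put
$$\Psi_+=(\Psi-\max_{\mathcal B}\Psi)^+,\qquad\chi_k(y)=\min\{\Psi_+(y+kj_0),1\}.$$
Considering separately the points where $\Psi_+$ is zero and positive gives $\Delta\Psi_+\ge\gamma_1\chi_0$. Also, $\Delta\chi_k\ge p_0\chi_{k+1}-\chi_k$. Since $\Psi(j_0)>0$, there is an integer $T$ with $\chi_T=1$ on $\mathcal B$. By telescoping,
$$\Theta=\Psi_+/\gamma_1+\sum_{k=0}^{T-1}p_0^k\chi_k\quad\text{satisfies}\quad\Delta\Theta\ge p_0^T\chi_T\ge p_0^T\mathbf 1_{\mathcal B}.$$
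Take $\Psi_*=\Psi+(C_1+\gamma_1)p_0^{-T}\Theta$. ∎

Now consider a network of $N$ two-phase signals. Let $z\in\mathbb R^{\mathcal M}$ be positive on every first phase and negative on every second phase. Let $D$ be a positive diagonal matrix, and put $v=Dz$. Let the $n$th column of $Z$ be the restriction of $z$ to signal $n$, and set
$$G=Z^{\mathsf T}ADZ .$$

**Lemma 5.** *Suppose that the following three conditions hold.*

1. *There is $\lambda^*$ with $B\lambda^*>0$ such that $\lambda_m^*/|v_m|$ is constant on each phase.*
2. *A symmetric matrix $Q$ satisfies $y^{\mathsf T}QG\sigma(y)\le-\gamma|y|$ for all $y$.*
3. *We have $\zeta^{\mathsf T}Q\zeta>0$ for some $\zeta\ge0$ supported on signals whose second phase is a single side street.*

*Then the conclusion of Theorem 2 holds for a supply law with $s=D\hat s$.*

**Proof.** *Step 1: the supply law.* Scale $\lambda^*$ so that $\xi_i^*=4\lambda_m^*/|v_m|-1$ is positive for every phase $P_i$ and $m\in P_i$. Put $b_m=|z_m|$. Independently at each signal, let the scores be
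$$(1,1),\quad(\xi_1^*,0),\quad(0,\xi_2^*)\qquad\text{with probabilities }\tfrac12,\ \tfrac14,\ \tfrac14 .$$
The rule $\tau=1/2$ has capacity $\lambda^*$. Hence $\lambda=(1-\epsilon)\lambda^*$ lies in $\mathcal S^-$ for $0<\epsilon<1$. Take $a(t)=B\lambda$ and $R(t)=R$.

*Step 2: wasted green.* Let $y=Z^{\mathsf T}w$. Define an ideal discharge $q^*$ that uses the full supply of one phase at each signal. If only one score is positive, it uses that phase. If the scores are $(1,1)$, it uses the first phase when $y_n\ge0$ and the second otherwise. Then
$$\mathbb E[q^*\mid X]=\lambda^*+\tfrac14DZ\sigma(y).$$

Choose $u>0$ with $u^{\mathsf T}DZ=0$. This is possible because $v$ takes both signs at each signal. Put $\ell=\langle u,q^*-q\rangle$. We claim that
$$|q^*-q|\le C\ell . \tag{9}$$
At any signal, $q\le q^*$ unless the scores are $(1,1)$ and BP selects the other phase. In that case the selected phase contains a movement with $w_m<0$. Indeed, if all its weights were nonnegative, BP's choice would agree with $\sigma_n(y)$. That movement stays red. Both phases have the same $u$-weighted supply, so this signal contributes at least $\min_mu_m|v_m|$ to $\ell$. This proves (9).

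*Step 3: a function with positive drift.* By (9), the increment of $y$ is
$$Z^{\mathsf T}A(\lambda-q)=Y+O(\epsilon+\ell),\qquad Y=Z^{\mathsf T}A(\lambda^*-q^*),\qquad\mathbb E[Y\mid X]=-\tfrac14G\sigma(y).$$
With probability $4^{-N}$, all signals draw $(0,\xi_2^*)$, and $Y$ takes a fixed value $j_0$. A side street $m$ at signal $n$ contributes $|z_m|(3\lambda_m^*-|v_m|)$ to the $n$th entry of $j_0$.

We may increase each such $\lambda_m^*$ by $\kappa\zeta_n/|z_m|$ at the outset, without affecting condition 1. This adds $3\kappa\zeta$ to $j_0$. By condition 3, $j_0^{\mathsf T}Qj_0>0$ for large $\kappa$. Lemma 4 now gives a function $\Psi_*$, independent of $\epsilon$.

The conditional mean increment of $\Psi_*(y)$ in the actual network is at least $\gamma-C\epsilon-C\,\mathbb E[\ell\mid X]$. That of $W=\langle u,B^{-1}X\rangle$ equals $\mathbb E[\ell\mid X]-\epsilon\langle u,\lambda^*\rangle$.

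For small $\epsilon$, the function $\Psi_*(y)+CW$ therefore has drift at least $\gamma/2$ in every state. Its increments are bounded, so it grows linearly almost surely by the martingale law of large numbers. It is a Lipschitz function of $X$, so $|X(t)|$ also grows linearly. ∎

**Proof of Theorem 2(a).** Lemma 1 gives $D=I+\mathcal E$ and $z$ on the given stream with $z^{\mathsf T}ADz<0$. After a small perturbation and possibly a change of sign, $z$ has no zero entry and at least one positive entry.

Give each movement of the stream its own signal. Add two further signals, $0$ and $0'$, and the following traffic, on which $D=I$.

- A ring road has one movement at $0$, one at $0'$, and one at each signal with $z_m<0$. Put $z=\beta$ on it.
- A second ring has one movement at $0$ and one at each signal with $z_m>0$. Put $z=-\beta$ on it.
- A side street at $0'$ has $z=-\beta'$.

On each ring, a fraction $r<1$ of the vehicles continues to the next movement. Every signal now has two movements of opposite sign. Condition 1 holds with $\lambda^*=B^{-1}\mathbf 1$.

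On a ring, $A$ equals $r$ times the cycle Laplacian plus $(1-r)^2I$. Set $\beta^2=\kappa/r$. As $r\to1$ and $\beta'\to0$,
$$G\to G_0+\kappa\mathsf L .$$
Here $G_0$ is the contribution of the given stream, so $\mathbf 1^{\mathsf T}G_0\mathbf 1=-\omega<0$ for some $\omega$. The matrix $\mathsf L$ is the Laplacian of the union of the two cycles, which is connected.

Let $Q=\mathbf 1\mathbf 1^{\mathsf T}-\eta\mathsf L^\dagger$, where $\mathsf L^\dagger$ is the pseudoinverse. Write $\sigma=\sigma(y)$, and let $\bar\sigma$ be the mean of its entries. Then
$$y^{\mathsf T}Q(G_0+\kappa\mathsf L)\sigma=(\mathbf 1^{\mathsf T}y)(\mathbf 1^{\mathsf T}G_0\sigma)-\eta\,y^{\mathsf T}\mathsf L^\dagger G_0\sigma-\eta\kappa\,y^{\mathsf T}(\sigma-\bar\sigma\mathbf 1).$$

If $\sigma=\pm\mathbf 1$, the first term is $-\omega\|y\|_1$ and the last vanishes. Choose $\eta$ so small that the sum is at most $-\omega\|y\|_1/2$ and that $Q_{0'0'}>0$.

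For every other $\sigma$, we have $y^{\mathsf T}(\sigma-\bar\sigma\mathbf 1)\ge2\|y\|_1/N$. A large $\kappa$ then gives the same bound. Condition 2 follows for $r$ close to one and $\beta'$ small. Condition 3 holds with $\zeta$ the unit vector at $0'$. Lemma 5 completes the proof. ∎

**Proof of Theorem 2(b).** At signal $n$, let the entry of $D$ be $1+(-1)^n\delta$ on one route and $1-(-1)^n\delta$ on the other. Put $z_m=D_{mm}^{-1/2}$ on both routes. On the side streets, put $D_{mm}=1$ and $z_m=-\beta'$.

For condition 1, take $\lambda_m^*=\kappa^nv_m$ on the routes at signal $n$, with $\kappa$ large, and $\lambda_m^*=1$ on the side streets. With $H$ and $J$ as in Appendix A.1,
$$G=2H-\frac{2}{\sqrt{1-\delta^2}}\,J+\beta'^2I .$$
Since $\sqrt{1-\delta^2}<\cos(\pi/2L)$, equation (8) shows that the least eigenvalue of $G$ is negative for small $\beta'$. Choose such a $\beta'$ for which $G$ is invertible. By the Perron–Frobenius theorem, this eigenvalue has a positive eigenvector $\zeta$.

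Put $Q=-G^{-1}$. Then $y^{\mathsf T}QG\sigma(y)=-\|y\|_1$ and $\zeta^{\mathsf T}Q\zeta>0$, so Lemma 5 applies. ∎
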